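# The Uniform Error of Kernel Regression Estimates: Gaussian Approximation below the Largest Response

Claude

*Autonomous unpublished manuscript*

**Summary.** We refine the uniform convergence theorem of Mack and Silverman (1982) by expanding the error of the kernel regression estimate, in any dimension $d$, into bias, a Gaussian field and a remainder. We work on a compact set near which the design density is continuous and positive. We assume a moment condition of order $s>2$ and a bandwidth $b_n$ for which $m=nb_n^d$ lies between $n^{2/s+\varepsilon}$ and $n^{1-\varepsilon}$. The usual truncation leaves a remainder of about $n^{1/s}/m$, the possible contribution of the largest response. We show that smooth kernels do better when the conditional variance is bounded away from zero. For the normal kernel the remainder is almost surely $O((\log n)^C/m)$, for every $s>2$. For the spherical uniform, Epanechnikov and higher polynomial kernels we find the best possible remainder up to logarithms, whenever our bound exceeds $1/m$ by a power of $n$.

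## I. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. in $\mathbb R^d\times\mathbb R$, let $X$ have density $g$, and put $r(x)=E(Y\mid X=x)$. Given a kernel $\delta$ and a bandwidth $b=b_n$, write $m=nb^d$ and $k_x(t)=\delta((x-t)/b)$. The estimate of Nadaraya (1964) and Watson (1964) is

$$r_n=\frac{h_n}{g_n},\qquad h_n(x)=\frac1m\sum_{i=1}^nY_ik_x(X_i),\qquad g_n(x)=\frac1m\sum_{i=1}^nk_x(X_i).$$

Set $\bar r_n=Eh_n/Eg_n$ and $\theta_n=(m^{-1}\log(1/b))^{1/2}$. Throughout, $Y$ has a moment of order $s>2$ and, for some $\varepsilon>0$ and all large $n$,

$$n^{2/s+\varepsilon}\le m\le n^{1-\varepsilon}.\tag{1}$$

For $d=1$, Mack and Silverman (1982, Theorem B) proved that $\sup_J|r_n-r|=O(\theta_n)$ on a bounded interval $J$, in probability and with probability one (w.p.1). Their bandwidths satisfy (1). Einmahl and Mason (2000) found the exact constant. Einmahl and Mason (2005) obtained the rate for $r_n-\bar r_n$ in all dimensions, uniformly over a range of bandwidths wider than (1). The first-order size of the error is therefore known, and we ask how accurately the error itself can be described.

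Mack and Silverman truncate the responses at a level $B_n$ slightly above $n^{1/s}$ and apply the theorem of Tusnády (1977). This gives a Gaussian approximation with error $O(B_n(\log n)^2/m)$. The factor $n^{1/s}$ is familiar from the approximation of partial sums, where it cannot be improved (Komlós, Major and Tusnády (1976), Major (1976)).

In higher dimensions, Rio (1994) treated density estimates, and Chernozhukov, Chetverikov and Kato (2014) approximated the supremum of the error rather than the whole process. For the regression process, the best rate of Cattaneo and Yu (2024) corresponds to a remainder $m^{-1/2-1/(d+2)}$, up to logarithms. Cattaneo, Masini and Underwood (2026) give higher-order couplings and a recent survey. We know of no earlier approximation of the regression process under $s$ moments with a remainder of smaller polynomial order than $n^{1/s}/m$.

In the present paper a kernel is assigned two smoothness indices $\alpha\ge\beta\ge0$. Under (1) and conditions (C1)–(C3) below, which include a lower bound on the conditional variance, we construct Gaussian fields $\zeta_n$ such that

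$$\sup_J|r_n-\bar r_n-\zeta_n|=O\big((\log n)^CR_n/m\big)\quad\text{w.p.1},\tag{2}$$

where

$$R_n=1+m^{1/2-\alpha}+n^{1/s}\big(n^{2/s}/m\big)^{\beta}.\tag{3}$$

The main point is the factor $(n^{2/s}/m)^\beta$, which for $\beta>0$ gains a power of $n$ already when $d=1$. For the normal kernel $R_n$ is bounded. The maximal error, which is of order $\theta_n$ when the bias is small, is then determined to within $\theta_n^2(\log n)^C$, even if $Y$ has no third moment.

For the kernels proportional to $(1-|u|^2)^\lambda I\{|u|\le1\}$, $\lambda=0,1,2,\ldots$, we show that (2) is best possible up to logarithms whenever $R_n$ grows at least like a power of $n$. We do not claim that the term 1 in (3) is optimal, and we assert nothing about the joint law of the $\zeta_n$ for different $n$.

The proof first makes the small responses Gaussian and then uses this Gaussian noise to hide the large ones. Several ingredients are borrowed. Projection on dyadic cells is used as in Rio (1994). Replacing summands one at a time in a transport distance is the method of Zhai (2018). We combine it with the interpolation of Moser (1965) and with Hermite estimates of the kind used by Bonis (2020). That Gaussian noise can mask jumps is known for Lévy processes (Carpentier, Duval and Mariucci (2021)). The lower bound $m^{1/2-\alpha}$ extends a phenomenon found for balls by Beck (1985), also by Fourier analysis.

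Section II contains the construction. The theorems are stated and proved in Sect. III.

## II. Some Preliminaries

Put $\ell=\log n$, $T=n^{1/s}$ and $f_x(t,y)=(y-\bar r_n(x))k_x(t)$, so that $Ef_x(X,Y)=0$. For square integrable $f$ let

$$S(f)=\sum_{i\le n}\{f(X_i,Y_i)-Ef(X,Y)\},$$

and let $G$ be a centred Gaussian process with the same covariance as $S$. The field in (2) is $\zeta_n(x)=G(f_x)/(mEg_n(x))$, taken with continuous paths. We have

$$m(r_n-\bar r_n-\zeta_n)=\frac{S(f_x)-G(f_x)}{g_n}+G(f_x)\,\frac{Eg_n-g_n}{g_nEg_n}.\tag{4}$$

The first term is the difficult one. We treat it in three stages:

(i) reduction to a grid;
(ii) truncation at levels that depend on the resolution;
(iii) coupling.

The kernel satisfies the following condition, and is then said to be of *type* $(\alpha,\beta)$.

**(C1)** (a) $\delta$ is bounded and integrable, and $\int\delta=1$. For some $\nu\in(0,1]$, the function $w_\rho(u)=\sup_{|u'-u|<\rho}|\delta(u')-\delta(u)|$ satisfies $\int w_\rho\le C\rho^\nu$ for $0<\rho\le1$.

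(b) There are finite-dimensional spaces $V_0\subset V_1\subset\cdots$ of functions on $[0,1)^d$, and constants $c_j=C(j+1)^C$, with $\|v\|_\infty^2\le c_j2^j\|v\|_2^2$ on $V_j$. Let $\Pi_j$ be orthogonal projection on the translate of $V_j$ in each cube of the integer lattice. For some $\alpha>0$ and $0\le\beta\le\alpha$, and all $z\in\mathbb R^d$,

$$\|(I-\Pi_j)\delta(z-\cdot)\|_2\le c_j2^{-\alpha j},\qquad\|(I-\Pi_j)\delta(z-\cdot)\|_\infty\le c_j2^{-\beta j}.$$

To check (b), let $V_j$ consist of the piecewise polynomials of a fixed degree on dyadic cubes of side $\rho=2^{-\lfloor j/d\rfloor}$. On each such cube the projection error is at most a constant times the error of best uniform approximation. This gives the following examples, in which (a) is immediate.

- For $d=1$, an integrable kernel of bounded variation has type $(1/2,0)$. Use piecewise constants, and note that the squared oscillations over the cells have a bounded sum.
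- The kernel $\delta_\lambda(u)=\text{const}\cdot(1-|u|^2)^\lambda I\{|u|\le1\}$, $\lambda=0,1,2,\ldots$, has type $((\lambda+\frac12)/d,\ \lambda/d)$. With degree $2\lambda$, the error vanishes except on the cubes meeting the sphere. These have total volume $O(\rho)$, and the error on them is $O(\rho^\lambda)$.
- A Schwartz kernel, such as the normal density, has type $(\alpha,\alpha)$ for every $\alpha>0$, by Taylor's theorem.

The distribution satisfies

**(C2)** $E|Y|^s<\infty$ and $\sup_tg(t)E(1+|Y|^s\mid X=t)<\infty$, where $s>2$. The set $J$ is compact, and $g$ is continuous and positive on a neighbourhood of $J$.

To benefit from $\beta>0$ we also need

**(C3)** $\operatorname{Var}(Y\mid X=t)$ is bounded away from zero on a neighbourhood of $J$. The kernel is Hölder continuous, and $\delta(u)=O(|u|^{-q})$ for every $q>0$.

In this section (1), (C1) and (C2) are in force. They imply that $Eg_n\to g$ uniformly on $J$ and that $\bar r_n$ is uniformly bounded there. They also give, for $B\ge1$,

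$$\begin{aligned}g(t)E[(1+Y^2)I\{|Y|>B\}\mid X=t]&\le CB^{2-s},\\ g(t)E[(1+Y^2)^2I\{|Y|\le B\}\mid X=t]&\le CB^{(4-s)_+},\end{aligned}\tag{5}$$

and the same bounds for the unconditional expectations.

Constants do not depend on $n$, $x$ or $j$. We write $a\preceq a'$ if $a\le\ell^Ca'$ for large $n$. Couplings are joined by means of regular conditional distributions, on an enlarged probability space.

Let $U$ be a single uniform variable on $(0,1)$, independent of all the data, and put

$$\Omega_n=\{\max_{i\le n}|Y_i|\le T,\ U>1/\ell\}.$$

A statement holds *with high probability* (w.h.p.) if the probability that $\Omega_n$ occurs and the statement fails is $O(n^{-2})$. Since $\sum_nP(|Y_n|>n^{1/s})<\infty$, w.p.1 the event $\Omega_n$ occurs for all large $n$. By the Borel–Cantelli lemma, a statement true w.h.p. is therefore true for all large $n$ w.p.1.

**Proposition 1.** *There are sets $J_n\subset J$, of cardinality bounded by a power of $n$, such that for any joint construction of the data and $G$, w.h.p.*

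$$\sup_J|S(f_x)-G(f_x)|\le\max_{J_n}|S(f_x)-G(f_x)|+C\ell T.$$

*If $\delta$ is Hölder continuous, $C\ell T$ may be replaced by $C$. Moreover, w.h.p.*

$$\sup_J|G(f_x)|\le C(m\ell)^{1/2},\qquad\sup_J|g_n-Eg_n|\le C(\ell/m)^{1/2}.\tag{6}$$

*Proof.* Let $x,x'\in J$ and $|x-x'|<\rho b$, with $\rho\le1$. By (C1)(a) and (C2), the values of $Eg_n$, $Eh_n$ and $\bar r_n$ at these points differ by $O(\rho^\nu)$. Hence

$$|f_x-f_{x'}|\le C(1+|y|)\{w_\rho((x'-t)/b)+\rho^\nu\},\qquad\operatorname{Var}G(f_x-f_{x'})\le Cn\rho^\nu.$$

Take $\rho=n^{-D}$ with $D$ large, and let $J_n$ be a maximal $\rho b$-separated subset of $J$. Dudley's entropy bound shows that $G(f_x)$ has a continuous version, and that

$$E\sup_{|x-x'|<\rho b}|G(f_x)-G(f_{x'})|\le C\{n\rho^\nu\log(1/\rho b)\}^{1/2}\le n^{-2}.$$

Thus this supremum is at most 1 w.h.p.

By Bernstein's inequality, $\max_{x'\in J_n}\sum_iw_\rho((x'-X_i)/b)\le C\ell$ w.h.p. If $\delta$ is Hölder continuous and $D$ is large, this maximum is always at most $1/T$. Since $|Y_i|\le T$ on $\Omega_n$, the first two assertions follow, and also $|S(k_x)-S(k_{x'})|\le C\ell$. Finally, $G(f_x)$ and $S(k_x)$ have variance $O(m)$. The normal tail bound and Bernstein's inequality on $J_n$ now give (6). ∎

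Fix $p=C\ell$ so large that $|J_n|e^{-p}\le n^{-2}$. By Markov's inequality, variables indexed by $J_n$ whose $L^p$ norms are at most $a$ have maximum modulus at most $ea$ w.h.p.

We next decompose the kernel and define the truncation. Let $W_j\subset L^2(\mathbb R^d)$ consist of the functions whose restriction to each cube $b(z+[0,1)^d)$, $z\in\mathbb Z^d$, is a rescaled member of $V_j\ominus V_{j-1}$, where $V_{-1}=\{0\}$. These spaces are mutually orthogonal. Put $m_j=m2^{-j}$. We consider two cases.

*Case (a): (C3) holds.* Choose a bounded open set $O\supset J$, with $P(X\notin O)>0$, on which $g$ and the conditional variance are bounded below. On $O$, the conditional second moment matrix of $(1,Y)$ has bounded trace and determinant bounded below. By (5), we can therefore fix $B_*\ge1$ and $c>0$ such that the event $A=\{|Y|\le B_*\}$ satisfies $P(A,X\notin O)>0$ and

$$g(t)E[(u+u'Y)^2I_A\mid X=t]\ge c(u^2+u'^2)\qquad(t\in O;\ u,u'\in\mathbb R).\tag{7}$$

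Retain in $W_j$ only the functions supported by the cubes contained in $O$, so that $W_j$ has finite dimension.

Let $K$ be a large constant, to be chosen in Proposition 3, and let $L$ be the largest $j$ with $m_j^{1/2}\ell^{-K}\ge B_*$. If $s<4$, let $j_0$ be the largest $j$ with $m_j^{1/2}\ell^{-K}\ge T$; by (1), $0\le j_0<L$ for large $n$. If $s\ge4$, let $j_0=-1$. Set

$$B_j=\infty\quad(0\le j\le j_0),\qquad B_j=m_j^{1/2}\ell^{-K}\quad(j_0<j\le L).$$

*Case (b): $\beta=0$, and (C3) is not assumed.* Set $L=\lfloor\log_2m\rfloor$ and $B_j=m_j^{1/s}$ for $0\le j\le L$.

In either case, let $k_{x,j}$ be the projection of $k_x$ on $W_j$ for $j\le L$, and put $k_{x,L+1}=k_x-\sum_{j\le L}k_{x,j}$. By (C1)(b),

$$\|k_{x,j}\|_2\preceq b^{d/2}2^{-\alpha j},\qquad\|k_{x,j}\|_\infty\preceq2^{-\beta j}\qquad(x\in J,\ j\le L+1).\tag{8}$$

The cubes omitted in case (a) do not affect (8). They stay at a positive distance from $J$, so by (C3) and (1) both norms of $k_x$ on their union are smaller than every power of $1/n$.

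We shall use the bounds

$$\text{(a)}\ \sum_{j=j_0+1}^{L+1}2^{(1/2-\alpha)j}m_j^{(1-s/4)_+}\preceq R_n,\qquad\text{(b)}\ \sum_{j=0}^{L+1}2^{(1/2-\alpha)j}m_j^{1/s}\preceq R_n.\tag{9}$$

Each sum is geometric with $O(\ell)$ terms, so only the end terms need checking. The last term is $\preceq m^{1/2-\alpha}$. The first is $m^{1/s}\le T$ in case (b), and 1 in case (a) with $s\ge4$. In case (a) with $s<4$ we have $m_{j_0}\asymp T^2\ell^{2K}$, and the first term is

$$\preceq(m/T^2)^{1/2-\alpha}T^{2-s/2}=(m/n)^{1/2}\,T(T^2/m)^\alpha\le T(T^2/m)^\beta.$$

Define the truncated function

$$f_x'(t,y)=(y-\bar r_n(x))\sum_{j\le L}I\{|y|\le B_j\}k_{x,j}(t),$$

and put $f_x''=f_x-f_x'$.

**Proposition 2.** *In both cases, $\max_{J_n}\{|S(f_x'')|+|G(f_x'')|\}\preceq R_n$ w.h.p.*

*Proof.* Put $B_{L+1}=1$. By (5), (8) and (9),

$$\{nE(f_x'')^2\}^{1/2}\preceq\sum_{j\le L+1}m^{1/2}2^{-\alpha j}B_j^{1-s/2}\preceq R_n.$$

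This bounds $G(f_x'')$. For $|y|\le T$ we have

$$|f_x''|\preceq T\sum_{j:\,B_j<T}2^{-\beta j}\preceq T(T^2/m)^\beta,$$

because $\beta=0$ in case (b), while $B_j<T$ forces $2^{-j}\preceq T^2/m$ in case (a). Bernstein's inequality gives $\max_{J_n}|S(f_x''I\{|y|\le T\})|\preceq R_n$ w.h.p. On $\Omega_n$, removing the indicator changes the sum by at most

$$nE|f_x''|I\{|Y|>T\}\le\{nE(f_x'')^2\}^{1/2}\{nP(|Y|>T)\}^{1/2}\preceq R_n.\qquad∎$$

The coupling rests on two lemmas, in which $C$ is an absolute constant. For a vector $v$ in an ordered orthogonal sum $\bigoplus_jH_j$, let $v_j$ be its component in $H_j$, and put $v_{\le j}=\sum_{i\le j}v_i$ and $v_{>j}=v-v_{\le j}$.

**Lemma 1.** *Let $H=\bigoplus_jH_j$ have finite dimension, and let $p\ge2$. Let $\xi$ be a centred random vector with $|\xi|^2\le1/(16p)$ and covariance at most $\sigma^2I$. Let $\eta$ be centred Gaussian with the same covariance, and let $\gamma$ be standard Gaussian and independent of both. There is a coupling $(Z,Z')$ of the laws of $\gamma+\xi$ and $\gamma+\eta$ such that, for all $v\in H$,*

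$$\|\langle v,Z-Z'\rangle\|_p\le Cp\sigma\sum_j\Theta_j(v),\qquad\Theta_j(v)^2=E\big[\langle v_j,\xi\rangle^2(|\xi_{\le j}|^2+E|\xi_{\le j}|^2)\big].$$

*Proof.* The density of $\gamma+a$ relative to the law of $\gamma$ is $e_a(z)=\exp(\langle a,z\rangle-|a|^2/2)$. Let $\omega$ stand for $\xi$ or $\eta$, and put $a=a(j,\tau)=\omega_{\le j-1}+\tau\omega_j$. For smooth $F$ of compact support, adding the blocks of $\omega$ one at a time gives

$$EF(\gamma+\omega)-EF(\gamma)=\sum_j\int_0^1E[\langle\nabla F(\gamma),\omega_j\rangle e_a(\gamma)]\,d\tau.$$

If $e_a(z)$ is replaced by $1+\langle a,z\rangle$, the right side depends only on the mean and covariance of $\omega$. Hence

$$EF(\gamma+\eta)-EF(\gamma+\xi)=E\langle\nabla F(\gamma),\Phi(\gamma)\rangle,\tag{10}$$

where $\Phi=\Phi_\eta-\Phi_\xi$ and

$$\Phi_\omega(z)=\sum_j\int_0^1E[\omega_j\{e_a(z)-1-\langle a,z\rangle\}]\,d\tau.$$

Fix $j$ and $\tau$, and consider $\psi(z)=E[\langle v_j,\omega\rangle\{e_a(z)-1-\langle a,z\rangle\}]$. The Hermite components of degree $q$ of $e_a$ and $e_{a'}$ have inner product $\langle a,a'\rangle^q/q!$. Thus the components $\psi_q$ of $\psi$ vanish for $q<2$, and for $q\ge2$

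$$q!\,\|\psi_q(\gamma)\|_2^2=\big|E[\langle v_j,\omega\rangle a^{\otimes q}]\big|^2\le\sigma^2E[\langle v_j,\omega\rangle^2|\omega_{\le j}|^{2q-2}].$$

For the inequality, note that $Eaa^{\mathsf T}\le\sigma^2I$, so that $|E(aV)|^2\le\sigma^2EV^2$ for any real variable $V$. Apply this to each coordinate of $\langle v_j,\omega\rangle a^{\otimes(q-1)}$ and sum.

The hypercontractive inequality of Nelson (1973) states that $\|\psi(\gamma)\|_p^2\le\sum_q(p-1)^q\|\psi_q(\gamma)\|_2^2$. It yields

$$\|\psi(\gamma)\|_p^2\le p^2\sigma^2E[\langle v_j,\omega\rangle^2|\omega_{\le j}|^2e^{p|\omega|^2}]\le Cp^2\sigma^2\Theta_j(v)^2.$$

The last step is clear for $\xi$. For $\eta$, use Hölder's inequality with three equal exponents, the equivalence of Gaussian moments, and $Ee^{3p|\eta|^2}\le(1-6pE|\xi|^2)^{-1/2}<2$. Consequently

$$\|\langle v,\Phi(\gamma)\rangle\|_p\le Cp\sigma\sum_j\Theta_j(v).$$

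Let $\mu_t$ have density $Q_t=(1-t)Ee_\xi+tEe_\eta$ relative to the law of $\gamma$, for $0\le t\le1$. Jensen's inequality gives $Q_t\ge\exp(-E|\xi|^2/2)\ge1/2$. By (10), $\partial_t\mu_t+\operatorname{div}(u_t\mu_t)=0$ in the sense of distributions, where $u_t=\Phi/Q_t$. Moreover

$$\|\langle v,u_t\rangle\|_{L^p(\mu_t)}\le2\|\langle v,\Phi(\gamma)\rangle\|_p.$$

We now use the superposition principle (Ambrosio, Gigli and Savaré (2005), Theorem 8.2.1). It states that if a weakly continuous curve of probability measures solves this equation and $\int_0^1\int|u_t|^pd\mu_t\,dt<\infty$, then there is a random absolutely continuous curve with $Z_t\sim\mu_t$ and $\dot Z_t=u_t(Z_t)$ for almost all $t$. Take $(Z,Z')=(Z_0,Z_1)$ and apply Minkowski's inequality. ∎

**Lemma 2.** *Let $\xi_1,\ldots,\xi_N$ be i.i.d. centred vectors in a finite-dimensional Euclidean space, with $|\xi_i|\le1$, $N\le n$ and $n\ge3$. For $p\ge2$, their sum can be coupled with a centred Gaussian vector $\Gamma$ of the same covariance so that, for all $v$,*

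$$\Big\|\Big\langle v,\sum_i\xi_i-\Gamma\Big\rangle\Big\|_p\le Cp\,\ell^{3/2}|v|.$$

*Proof.* Let $\Sigma=\operatorname{Cov}\xi_1$ and $M=\lceil\log_2n\rceil$. For $1\le j<M$, let $H_j$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues in $(2^{-j},2^{1-j}]$. Let $H_M$ be spanned by the remaining eigenvectors.

Add an independent $N(0,16pI)$ vector to the sum, and replace the summands successively by Gaussian ones. After $i$ replacements the Gaussian part has covariance $D_i=i\Sigma+16pI$. The vector $\xi=D_i^{-1/2}\xi_{i+1}$ satisfies

$$|\xi|^2\le\frac1{16p},\qquad\operatorname{Cov}\xi\le\frac I{i+1},\qquad|\xi_{\le j}|^2\le\frac{2^j}{i+1}.$$

Since $E\langle v_j,\xi_1\rangle^2\le2^{1-j}|v_j|^2$, we get $\Theta_j(D_i^{1/2}v)^2\le4|v_j|^2/(i+1)$. Apply Lemma 1, and add the same unreplaced summands to both sides. In direction $v$, this replacement costs at most $CpM^{1/2}|v|/(i+1)$ in $L^p$. Join the couplings and sum over $i$. Removing the added vectors at the two ends costs at most $Cp|v|$. ∎

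We can now carry out the main step.

**Proposition 3.** *In both cases, $G$ can be constructed so that $\max_{J_n}|S(f_x')-G(f_x')|\preceq R_n$ w.h.p.*

*Proof.* Let $\phi_j(t)\in W_j$ represent evaluation at $t$, so that $|\phi_j(t)|^2\le c_jn/m_j$. In $H=\bigoplus_{j\le L}(W_j\oplus W_j)$ define $\Psi$ and $v_x$ by

$$\Psi_j(t,y)=I\{|y|\le B_j\}\,(\phi_j(t),\,y\phi_j(t)),\qquad v_{x,j}=(-\bar r_n(x)k_{x,j},\,k_{x,j}).$$

Then $f_x'=\langle v_x,\Psi\rangle$, and

$$|\Psi_j|^2\le c_j(1+y^2)I\{|y|\le B_j\}\frac n{m_j},\qquad\Big(\frac n{m_j}\Big)^{1/2}|v_{x,j}|\preceq2^{(1/2-\alpha)j}.\tag{11}$$

It suffices to construct $G(f_x')$ for $x\in J_n$, since the rest of $G$ can then be drawn from its conditional law.

In case (b), divide $\Psi_j$ by $B_j(n/m_j)^{1/2}$ and multiply $v_{x,j}$ by the same number. By (11) and (9), the rescaled vectors have norms $\preceq1$ and $\preceq R_n$ respectively. Project on the span of the rescaled $v_x$, $x\in J_n$, centre, and apply Lemma 2. This settles case (b).

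Consider case (a). Let $\pi=P(A)$, and let $N$ be the number of observations in $A$. Let $\mu_0,\Sigma_0$ and $\mu_1,\Sigma_1$ be the mean and covariance of $\Psi$ given $A$ and given $A^c$. Then

$$S(\Psi)=S_0+S_1+(N-n\pi)(\mu_0-\mu_1),\tag{12}$$

where $S_0$ and $S_1$ are the sums over the two groups, centred by $\mu_0$ and $\mu_1$. In Steps 1–3 we condition on the group memberships, which makes $S_0$ and $S_1$ independent. We suppose that $N\ge n\pi/2$. The contrary event has exponentially small probability, and on it any coupling may be used. If $\pi=1$, only Step 1 is needed.

*Step 1. The small responses.* Rescale the blocks by $(n/m_j)^{1/2}$ and apply Lemma 2. This couples $S_0$ with $G_0\sim N(0,N\Sigma_0)$, independently of the second group, so that

$$\|\langle v_x,S_0-G_0\rangle\|_p\preceq\sum_{j\le L}2^{(1/2-\alpha)j}\preceq R_n.\tag{13}$$

On $A$ no truncation occurs. Hence, for $v\in H$, we have $\langle v,\Psi\rangle=u(X)+Yu'(X)$ on $A$, where $u,u'$ vanish off $O$ and $\|u\|_2^2+\|u'\|_2^2=|v|^2$. By the Cauchy–Schwarz inequality and (7),

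$$\operatorname{Var}(\langle v,\Psi\rangle\mid A)\ge P(X\notin O\mid A)\,E(\langle v,\Psi\rangle^2\mid A)\ge c|v|^2.$$

With $\kappa$ a small constant multiple of $n^{1/2}$, we may therefore write

$$G_0=\kappa\gamma+\kappa\gamma^*+G_0^\circ,$$

where the three terms are independent centred Gaussian vectors and $\gamma,\gamma^*$ are standard. We use $\gamma$ in Step 2 and reserve $\gamma^*$ for Step 3.

*Step 2. The large responses.* In this step and the next, constants and exponents written as $C$ do not depend on $K$. Merge the blocks $j\le j_0$ into a single first block, called the coarse block. It is absent if $s\ge4$. Put

$$\Psi''=\Psi_{\le j_0}I\{|y|>T\},\qquad\Psi'=\Psi-\Psi'',$$

and split $S_1=S'+S''$ accordingly into centred sums. By (11) and the choice of $j_0$ and $B_j$,

$$|\Psi_{\le j_0}|^2\le\ell^{C-2K}(1+y^2)\,n/T^2,\qquad|\Psi'|^2\le n\ell^{C-2K}.\tag{14}$$

By (C2) and the Cauchy–Schwarz inequality over the $O(\ell)$ blocks,

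$$E\langle v,\Psi\rangle^2+E\langle v,\Psi'\rangle^2\le C\ell|v|^2.\tag{15}$$

Write $E_1$ for expectation given $A^c$, and let $\xi=\Psi'-E_1\Psi'$ under this conditional law. For large $K$, Lemma 1 applies to $\xi/\kappa$, with $\sigma^2=C\ell/n$. Use it to replace the at most $n$ summands of $S'$ one by one, with $\kappa\gamma$ as the Gaussian part each time. We obtain a standard Gaussian $\tilde\gamma$ and an independent centred Gaussian $G'$, with the covariance of $S'$, such that $\Delta'=\kappa\gamma+S'-\kappa\tilde\gamma-G'$ satisfies

$$\|\langle v,\Delta'\rangle\|_p\le nCp\sigma\kappa^{-1}\sum_j\Theta_j(v)\le C\ell^{3/2}\sum_j\Theta_j(v)\qquad(v\in H).\tag{16}$$

Here $\Theta_j$ is computed from $\xi$. Extend $G'$ to a centred Gaussian pair $(G',G'')$, independent of $\tilde\gamma$, with the covariance of $(S',S'')$. These constructions use only $\gamma$, the second group and fresh randomization. They are therefore independent of $(\gamma^*,G_0^\circ,U)$.

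For $j>j_0$, (11) gives $|\xi_{\le j}|^2+E_1|\xi_{\le j}|^2\preceq(1+Y^2)n/m_j$. Also

$$\langle v_{x,j},\xi\rangle^2\le C(1+Y^2)I\{|Y|\le B_j\}k_{x,j}(X)^2+C\|k_{x,j}\|_2^2.$$

By (5) and (8),

$$\Theta_j(v_x)^2\preceq\frac n{m_j}\|k_{x,j}\|_2^2B_j^{(4-s)_+}\preceq\big\{2^{(1/2-\alpha)j}m_j^{(1-s/4)_+}\big\}^2.$$

Put $\Delta=\Delta'+S''-G''$. It differs from $\Delta'$ only in the coarse block. Applying (16) to $(v_x)_{>j_0}$ and using (9), we find

$$\|\langle v_x,\Delta_{>j_0}\rangle\|_p\preceq R_n.\tag{17}$$

*Step 3. Cancelling the coarse error.* Let $a=\Delta_{\le j_0}/\kappa$, which is zero if $s\ge4$. For $s<4$ we show that its Euclidean norm is small. Apply (16) to each vector $e$ of an orthonormal basis of the coarse block. By Minkowski's inequality in $L^{p/2}$, (14) and (5),

$$\big\||\Delta'_{\le j_0}|\big\|_p^2\le\sum_e\|\langle e,\Delta'\rangle\|_p^2\le C\ell^3E_1|\xi_{\le j_0}|^4\le\ell^{C-4K}n^2T^{-4}T^{4-s}=n\ell^{C-4K}.$$

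Similarly,

$$E_1|\Psi''|^2\le\ell^{C-2K}nT^{-2}T^{2-s}=\ell^{C-2K},$$

and hence $\||G''|\|_p^2\le pE|G''|^2\le n\ell^{C-2K}$. On $\Omega_n$ we have $S''=-(n-N)E_1\Psi''$, so that

$$|S''|^2\le n^2P(|Y|>T\mid A^c)\,E_1|\Psi''|^2\le n\ell^{C-2K}.$$

We may thus fix $K$ so large that $|a|\le\ell^{-2}$ w.h.p.

We absorb $a$ in the reserved vector by the maximal reflection coupling (see Bou-Rabee, Eberle and Zimmer (2020)). Let $\varphi$ be the standard normal density on $H$. Put $\tilde\gamma^*=\gamma^*+a$ if

$$1-U\le\varphi(\gamma^*+a)/\varphi(\gamma^*)=\exp(-\langle a,\gamma^*\rangle-|a|^2/2).\tag{18}$$

Otherwise let $\tilde\gamma^*$ be the reflection of $\gamma^*$ in $a^\perp$. Given the variables of Step 2 and $G_0^\circ$, the density of $\tilde\gamma^*$ is

$$\min\{\varphi(z-a),\varphi(z)\}+\{\varphi(z)-\varphi(z-a)\}_+=\varphi(z).$$

It follows that

$$\tilde G=\kappa\tilde\gamma+\kappa\tilde\gamma^*+G_0^\circ+G'+G''\sim N(0,\ N\Sigma_0+(n-N)\Sigma_1).$$

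Given $a$ with $|a|\le\ell^{-2}$, the probability that $|\langle a,\gamma^*\rangle|>1/(2\ell)$ is at most $2e^{-\ell^2/8}$. Since $U>1/\ell$ on $\Omega_n$, (18) holds w.h.p. When it holds,

$$G_0+S_1-\tilde G=\Delta-\kappa a=\Delta_{>j_0}.$$

Together with (13) and (17), this gives $\max_{J_n}|\langle v_x,S_0+S_1-\tilde G\rangle|\preceq R_n$ w.h.p.

*Step 4. The group sizes.* Represent $\tilde G$ as $N^{1/2}\Gamma_0+(n-N)^{1/2}\Gamma_1$, where $\Gamma_i\sim N(0,\Sigma_i)$ and $N,\Gamma_0,\Gamma_1$ are independent. By Lemma 2 in dimension one, there is $\Gamma\sim N(0,n\pi(1-\pi))$, independent of $(\Gamma_0,\Gamma_1)$, with $|N-n\pi-\Gamma|\preceq1$ w.h.p. Define

$$G(\Psi)=(n\pi)^{1/2}\Gamma_0+(n-n\pi)^{1/2}\Gamma_1+\Gamma(\mu_0-\mu_1).$$

This vector is centred Gaussian with covariance $n\operatorname{Cov}\Psi$. The coefficients of $\Gamma_0$ and $\Gamma_1$ have changed by $O(\ell^{1/2})$ w.h.p. By (15), the variance of $\langle v_x,\Gamma_i\rangle$ and the number $\langle v_x,\mu_i\rangle^2$ are at most $C\ell|v_x|^2\preceq1$. Comparison with (12) shows that the further error is $\preceq1$ w.h.p. Taking $G(f_x')=\langle v_x,G(\Psi)\rangle$ completes the proof. ∎

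## III. Main Results

Recall that $\zeta_n$ denotes a continuous centred Gaussian field on $J$ with covariance

$$E\zeta_n(x)\zeta_n(x')=\frac{nE[(Y-\bar r_n(x))(Y-\bar r_n(x'))k_x(X)k_{x'}(X)]}{m^2Eg_n(x)Eg_n(x')},$$

and that $R_n$ is given by (3).

**Theorem A.** *Suppose that the kernel has type $(\alpha,\beta)$, that (1) and (C2) hold, and that either (C3) holds or $\beta=0$. Then there are a constant $C$ and versions of the fields $\zeta_n$, on an enlargement of the probability space, such that w.p.1*

$$\sup_J|r_n-\bar r_n-\zeta_n|=O\big((\log n)^CR_n/m\big).$$

*Consequently*

$$\sup_J|r_n-r|=\sup_J|\bar r_n-r+\zeta_n|+O\big((\log n)^CR_n/m\big)\quad\text{w.p.1}.\tag{19}$$

*Here $\sup_J|\zeta_n|=O(\theta_n)$ w.p.1, and the remainder is $O(n^{-c}\theta_n)$ for some $c>0$. If $\delta$ is a Schwartz function and (C3) holds, $R_n$ may be replaced by 1.*

**Theorem B.** *Let $\delta=\delta_\lambda$ for an integer $\lambda\ge0$, with $\alpha=(\lambda+\frac12)/d$ and $\beta=\lambda/d$. Let $J=[0,1]^d$ and let $X$ be uniform on $[-1,2]^d$. Let $Y$ be symmetric and independent of $X$, with*

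$$P(|Y|\ge y)=y^{-s}(1+\log y)^{-2}\qquad(y\ge1),$$

*where $s>2$. Suppose that (1) holds, so that Theorem A applies, and that $R_n\ge n^c$ for some $c>0$ and all large $n$. Then there is a constant $C$ such that, for every joint construction of the data and $\zeta_n$,*

$$P\Big\{\sup_J|r_n-\bar r_n-\zeta_n|\ge(\log n)^{-C}R_n/m\Big\}\to1.$$

*Proof of Theorem A.* Carry out the construction of Proposition 3 for each $n$, with the same data and the same $U$. Propositions 1–3 give $\sup_J|S(f_x)-G(f_x)|\preceq R_n$ w.p.1. By (6), $g_n$ is eventually bounded away from zero on $J$, and the last term of (4) is $O(\ell)$. This proves the first assertion, and (19) follows from the triangle inequality.

By (1), $\theta_n\asymp(\ell/m)^{1/2}$, so (6) gives the bound on $\zeta_n$. Also $R_n/m^{1/2}\le m^{-1/2}+m^{-\alpha}+n^{-\varepsilon/2}$, which gives the comparison with $\theta_n$. For a Schwartz kernel take $\alpha=\beta\ge\max\{1/2,1/(s\varepsilon)\}$; then $R_n\le3$. ∎

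*Proof of Theorem B.* Let $M=\sup_J|S(f_x)-G(f_x)|$. By (4), (6) and $R_n\ge n^c$, it suffices to show that, with probability tending to one,

$$T(T^2/m)^\beta\preceq M\qquad\text{and}\qquad m^{1/2-\alpha}\preceq M.\tag{20}$$

We first construct a filter that turns $\delta$ into a narrow peak. Take a nonzero, smooth, even real function $\omega$, supported in the unit ball and orthogonal to all polynomials of degree at most $2\lambda+d$. For small $\rho>0$ put

$$\omega_\rho=\rho^{-d}\omega(\cdot/\rho),\qquad\psi=\delta*\omega_\rho,\qquad\chi=\frac{\psi*\omega_\rho}{\|\psi\|_2^2},\qquad\Lambda=\delta*\chi=\frac{\psi*\psi}{\|\psi\|_2^2}.$$

Then $\Lambda(0)=1$, and $\chi$ is supported in the ball of radius 3.

The Fourier transform $\hat\delta(z)$ is a multiple of $|z|^{-\lambda-d/2}$ times the Bessel function of order $\lambda+d/2$ at $|z|$. With $\tau=\lambda+(d+1)/2$, it follows that

$$\hat\delta(z)=c'|z|^{-\tau}\{\cos(|z|-c'')+o(1)\}\qquad(|z|\to\infty),$$

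where $c'\ne0$. Thus $|\hat\psi(z)|\le C\rho^\tau F(\rho z)$, where $F(z)=|z|^{-\tau}|\hat\omega(z)|$ is bounded and rapidly decreasing. Plancherel's theorem and averaging of the squared cosine give $\|\psi\|_2^2\asymp\rho^{2\lambda+1}$. Hence $|\hat\Lambda(z)|\le C\rho^dF(\rho z)^2$. Further, $\psi$ vanishes outside the $\rho$-neighbourhood of the unit sphere and is $O(\rho^\lambda)$ inside it. These facts yield

$$\|\Lambda\|_2^2\le C\rho^d,\quad\|\nabla\Lambda\|_\infty\le C/\rho,\quad\|\chi\|_1\le C\rho^{-\lambda},\quad\|\hat\chi\|_\infty\le C\rho^{(d-1)/2-\lambda}.\tag{21}$$

Let $y$ be either 1 or $T/\ell$, and define $\rho$ by $m\rho^d=y^2/\ell^2$. By (1), $\rho\to0$. Set $\Delta(u)=S(f_{bu})-G(f_{bu})$ on $J/b$, and $\Delta=0$ elsewhere. Since $\bar r_n=0$, on the cube $J'=[1/4,3/4]^d/b$ we have

$$\chi*\Delta(u)=\sum_iY_i\Lambda(u-X_i/b)-\Gamma(u),$$

where $\Gamma$ is a centred Gaussian field with the same covariance as the sum. Its variance is at most $Cm\rho^d=Cy^2/\ell^2$, and its increments have variance at most $Cn|u-u'|^2/\rho^2$. By Dudley's bound, $\sup_{J'}|\Gamma|=O_p(y\ell^{-1/2})$.

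Let $\mathcal I$ be the set of $i\le n$ with $|Y_i|\ge y$ and $X_i\in[1/3,2/3]^d$. Its size is binomial, with mean of order $nP(|Y|\ge y)$. This tends to infinity for both choices of $y$, since $s>2$. By (21), $\Lambda(u-X_i/b)\ge1/2$ on a ball $D_i$ about $X_i/b$ whose radius is a fixed multiple of $\rho$. For $i\in\mathcal I$, call $u\in D_i$ *good* if it lies in no other $D_{i'}$ with $i'\in\mathcal I$, and

$$\Big|\sum_{i'\ne i}Y_{i'}\Lambda(u-X_{i'}/b)\Big|\le y/8.$$

Given $(X_i,Y_i)$, Chebyshev's inequality and a union bound show that a point of $D_i$ fails to be good with probability at most

$$Cm\rho^d\{y^{-2}+P(|Y|\ge y)\}\le C\ell^{-2}.$$

By Fubini's theorem and Markov's inequality, the points that are not good make up a fraction $o_p(1)$ of the summed volumes of the balls. Hence, with probability tending to one, $|\chi*\Delta|\ge y/4$ on a subset of $J'$ of volume at least $C^{-1}nP(|Y|\ge y)\rho^d$.

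For $y=T/\ell$ this gives $y/4\le\|\chi\|_1M\le C\rho^{-\lambda}M$, which is the first bound in (20). For $y=1$, Plancherel's theorem gives

$$C^{-1}b^{-d}\ell^{-2}\le\|\chi*\Delta\|_2^2\le C\rho^{d-1-2\lambda}M^2b^{-d}.$$

Since now $\rho=(m\ell^2)^{-1/d}$, this is the second bound. ∎

The hypotheses of Theorem B of Mack and Silverman (1982), with the normalization $\int\delta=1$, imply (1), (C2) and (C1) with type $(1/2,0)$. Our Theorem A therefore applies to their setting without (C3). Their weak and strong rates follow from (19) once the bias is $O(\theta_n)$, which is the purpose of their smoothness assumptions.

The variance condition in (C3) cannot be dropped. Take $d=1$ and $\delta$, $X$, $J$ as in our Theorem B. Given $X=t$, let $Y=\pm e^{1/|t|}$ with probability $\frac12e^{-s/|t|}$ each, and $Y=0$ otherwise. Then (C2) holds. With $y=T/\ell^2$, consider the interval $\{t>0:y\le e^{1/t}\le2y\}$, whose length is of order $\ell^{-2}$. With probability tending to one it carries of the order of $\ell^{2s-2}$ nonzero responses, each at distance more than $b$ from all other nonzero responses. So $|S(f_x)|\ge\delta(0)y$ somewhere on this interval. On the same interval $\operatorname{Var}G(f_x)\le Cy^2b\ell^{2s}$, and the grid argument of Proposition 1 gives $\sup|G(f_x)|=o_p(y)$. By (4), the remainder is at least of order $n^{1/s}/(m\ell^2)$, however large $\lambda$ is.

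To illustrate the rates, let $d=1$, $b_n=n^{-1/5}$ and $s>5/2$, and assume (C2) and the variance condition. Ignoring logarithms, $\theta_n$ is $n^{-2/5}$ and truncation leaves a remainder $n^{1/s-4/5}$. For the Epanechnikov kernel, Theorem A gives $n^{3/s-8/5}$ when $s<15/4$, and Theorem B shows that this exponent is exact. For $s\ge15/4$ it gives $n^{-4/5}$. For the normal kernel the remainder is at most $n^{-4/5}$ for every $s>5/2$.
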